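# The minimax complexity of incremental EM for discrete latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced EM algorithms such as 3P-SPIDER reach precision $\epsilon$ with $O(\sqrt n/\epsilon)$ single-example E-steps, against $O(n/\epsilon)$ for batch EM. The first bound involves Lipschitz and spectral constants of the model, and the second does not. We determine how much of the gain holds uniformly over discrete latent variable models, whose likelihoods are polynomials of degree at most $D$ in $q$ probabilities, with nonnegative coefficients. We allow a Dirichlet penalty of weight $0\le\alpha\le1/q$ and measure precision by the gain in the EM auxiliary function. For small $\epsilon\ge1/n$, and for $q,D$ above a fixed power of $\log(1/\epsilon)$, the minimax number of E-steps is
$$\frac{N}{\epsilon\sqrt{1+\alpha N}},\qquad N=\min(n,q/\epsilon),$$
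up to factors polynomial in $D$ and $\log(q/\epsilon)$. When $n\le q/\epsilon$, the best worst-case speed-up over batch EM is therefore the square root of one plus the prior pseudo-count, up to the same factors. In particular it disappears for maximum likelihood and for add-one smoothing. The lower bound holds for all randomized algorithms, even with exact likelihood values and Hessians.

**Keywords:** Expectation-Maximization, finite-sum optimization, variance reduction, oracle lower bounds, latent variable models.

## 1. Introduction

Many estimation problems with discrete hidden variables take the form
$$\operatorname*{Argmin}_{\theta\in\Theta}F(\theta),\qquad F(\theta)=-\frac1n\sum_{i=1}^n\log P_i(\theta)-\alpha\sum_{j=1}^q\log\theta_j. \tag{1}$$
Here $\Theta$ is a product of probability simplices, and the likelihood $P_i$ of example $i$ is a polynomial with nonnegative coefficients. This setting goes back to Baum and Eagon [1]. It contains hidden Markov models on finite alphabets, latent class models, and discrete Bayesian networks with missing entries. The penalty adds $n\alpha$ pseudo-observations of each symbol.

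The standard solver is the Expectation-Maximization (EM) algorithm [2], which visits all $n$ examples at every iteration. Incremental and online versions [3, 4] avoid this. With control variates, the cost of precision $\epsilon$ was reduced to $O(n^{2/3}/\epsilon)$ [5] and then to $O(\sqrt n/\epsilon)$ [6], the latter by means of the SARAH/SPIDER estimator [7, 8]. With 3P-SPIDER, Fort and Moulines [9, 10] kept this rate in the presence of a proximal step and of Monte Carlo errors. A parallel result holds for difference-of-convex programs [11]. The rate is regarded as optimal because it matches lower bounds for generic smooth finite sums [8, 12].

Two things are missing from this conclusion. First, the upper bounds depend on Lipschitz constants and on the spectrum of the preconditioner that EM applies implicitly. These degenerate when some symbols are rare. By contrast, batch EM has a guarantee in Kullback–Leibler divergence that needs no such constant, as emphasized by Kunstner, Kumar and Schmidt [13]. Second, the hard functions behind the lower bounds are not constructed as likelihoods. The same is true of the lower bounds for mirror descent in [14, 15]. So these results do not tell us whether incremental EM improves on batch EM uniformly over a class of statistical models, or by how much.

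This paper answers the question for (1), up to logarithms and powers of the degree, in the parameter range A2 below. The main contribution is a lower bound (Theorem 2). To our knowledge, it is the first one for incremental EM that is proved on actual likelihoods and against all algorithms. It requires only polylogarithmically many parameters, and it allows exact real-valued answers although the likelihoods are polynomials. A projected SPIDER-EM with unit step size attains it without any Lipschitz or spectral assumption (Theorem 1 and Corollary 3).

**Notations.** For $z\in\mathbb N^q$, $\theta^z=\prod_j\theta_j^{z_j}$. The Euclidean norm is $\|\cdot\|$, and $[s]_+$ is the coordinatewise positive part. A scalar added to a vector is added to every coordinate. $\mathrm{KL}$ is the Kullback–Leibler divergence. For $a\ge0$ and $b>0$, $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. The letters $c,C$ denote positive absolute constants.

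## 2. The projected SPIDER-EM algorithm

We work under the following assumption.

**A1.** *The set $\{1,\dots,q\}$, $q\ge2$, is partitioned into rows, and $\Theta$ is the set of positive vectors that sum to one on each row. Each $P_i(\theta)=\sum_z w_i(z)\theta^z$ is a nonzero polynomial of degree at most $D\ge1$, with $w_i\ge0$. Finally, $\alpha\ge0$.*

The latent variable is the vector $z$ of symbol counts. Its posterior distribution and the expected counts are
$$\pi_{i,\theta}(z)=\frac{w_i(z)\theta^z}{P_i(\theta)},\qquad \bar s_i(\theta)=\sum_z z\,\pi_{i,\theta}(z),\qquad \bar s=\frac1n\sum_{i=1}^n\bar s_i .$$
Equivalently, $\bar s_{i,j}=\theta_j\partial_j\log P_i$. An *E-step*, or *call*, takes $(i,\theta)$ and returns $\bar s_i(\theta)$ and $P_i(\theta)$. Let $\mathsf T$ normalize each row of a positive vector. Batch EM is the iteration $\theta\mapsto\mathsf T(\bar s(\theta)+\alpha)$.

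We measure stationarity by the gain that an exact M-step would make in the auxiliary function:
$$G(\theta)=\sup_{\theta'\in\Theta}\sum_{j=1}^q(\bar s_j(\theta)+\alpha)\log\frac{\theta'_j}{\theta_j}. \tag{2}$$
This is the sum over rows of the divergence between the EM update and $\theta$, weighted by the total count of the row. It is the analogue for (1) of the criterion of [13] and of the gap in [11]. It does not depend on the parametrization, and it vanishes exactly at the stationary points of $F$. By (3) below, one batch EM iteration decreases $F$ by at least $G$. A lower bound for $G$ therefore also applies to the usual stopping rule based on this decrease.

**Algorithm 1.** The inputs are positive integers $t_{\max},k_{\rm in},\mathsf b$, a refresh rule (full, or of size $\mathsf b'$), and $\varrho\ge0$ with $\alpha+\varrho>0$. All indices are drawn independently and uniformly in $\{1,\dots,n\}$. Let $\theta_0$ be uniform on each row. For $t=0,\dots,t_{\max}-1$:

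1. If $k_{\rm in}$ divides $t$, refresh. Set $S_t=\bar s(\theta_t)$, or let $S_t$ be the average of $\bar s_i(\theta_t)$ over $\mathsf b'$ random indices.
2. Otherwise, draw a minibatch $\mathcal B_t$ of size $\mathsf b$ and set
$$S_t=S_{t-1}+\frac1{\mathsf b}\sum_{i\in\mathcal B_t}\big(\bar s_i(\theta_t)-\bar s_i(\theta_{t-1})\big).$$
3. Set $\theta_{t+1}=\mathsf T([S_t]_++\alpha+\varrho)$.

Return $\theta_\tau$, where $\tau$ is uniform on $\{0,\dots,t_{\max}-1\}$ and independent of the run.

The control variate is that of [6, 9]. The step size is one, and the proximal step is a projection on the nonnegative orthant. For $k_{\rm in}=1$, the algorithm is a smoothed batch or minibatch EM.

## 3. Bounds in expectation and minimax complexity

**Theorem 1.** *Assume A1 and set $\Delta=D\log q$.*

*(i) Let $\alpha>0$ and $\varrho=0$. With full refreshes and $\mathsf b\ge k_{\rm in}D^2/(2\alpha)$,*
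$$\mathbb E[G(\theta_\tau)]\le\Delta/t_{\max}.$$

*(ii) Let $\alpha>0$, $\varrho=0$ and $\mu\ge\max\{1,\log(1+D/\alpha)\}$. With $\mathsf b\ge16\mu D^2k_{\rm in}/\alpha$ and refreshes of size $\mathsf b'\ge128\mu^2D^2k_{\rm in}^2/\alpha$,*
$$\mathbb E[G(\theta_\tau)]\le\frac{\Delta}{t_{\max}}+\frac{64\mu^2Dq}{\mathsf b'}+\frac{16\mu e^{-\mu}qD^2}{\alpha}.$$

*(iii) With $k_{\rm in}=1$, refreshes of size $\mathsf b'$ and $\varrho=D/\mathsf b'$,*
$$\mathbb E[G(\theta_\tau)]\le\Delta/t_{\max}+qD/\mathsf b'.$$
*This remains true if each $\bar s_i(\theta_t)$ in the refresh is replaced by one independent draw from $\pi_{i,\theta_t}$.*

The bound in (i) is exactly that of batch EM. Smoothness is not needed because the variance of the control variate is bounded by the movement of the posteriors, and this movement is itself a term in the decrease of $F$.

For the lower bound, set $\lambda=\lceil\log(1/\epsilon)\rceil$ and $N=\min(n,q/\epsilon)$. Let $\epsilon_0>0$ be a sufficiently small absolute constant.

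**A2.** *$1/n\le\epsilon\le\epsilon_0$, $\ 0\le\alpha\le1/q$, and $q,D\ge\lambda^{12}$.*

The value $\epsilon=1/n$ corresponds to one unit of total log-likelihood. The condition on $\alpha$ says that there are at most $n$ pseudo-observations in all.

**Theorem 2.** *Assume A2. Consider any randomized algorithm that makes at most*
$$\lambda^{-82}\,\frac{N}{\epsilon\sqrt{1+\alpha N}}$$
*calls and returns $\hat\theta\in\Theta$. There is a model satisfying A1, with at most $q$ parameters, on which with probability at least $3/4$,*
$$G(\hat\theta)\ge2\epsilon\qquad\text{and}\qquad F(\hat\theta)\ge F(\theta^{\rm EM})+\frac1{40}.$$
*Here $\theta^{\rm EM}$ is the result of $\lceil1/\epsilon\rceil$ batch EM iterations from the uniform point. The statement holds even if a call returns all partial derivatives of $P_i$ of order at most $\lambda$, at an arbitrary real point.*

The second inequality does not involve $G$. It says that the algorithm falls a constant short of the objective value that batch EM reaches.

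Let $\mathcal K$ be the smallest number of calls with which some randomized algorithm ensures $\mathbb E[G(\hat\theta)]\le\epsilon$ on every model with $n$ examples, at most $q$ parameters, degree at most $D$ and penalty $\alpha$. The algorithm knows these numbers and the rows.

**Corollary 3.** *Under A2,*
$$\lambda^{-82}\,\frac{N}{\epsilon\sqrt{1+\alpha N}}\ \le\ \mathcal K\ \le\ CD^3\log^3\!\Big(\frac{8qD}{\epsilon}\Big)\,\frac{N}{\epsilon\sqrt{1+\alpha N}}.$$

Up to the factors shown, there are four regimes.

| | $\alpha N\le1$ | $\alpha N\ge1$ |
|---|---|---|
| $n\le q/\epsilon$ | $n/\epsilon$ (batch EM) | $\sqrt{n/\alpha}\,/\epsilon$ (SPIDER) |
| $n\ge q/\epsilon$ | $q/\epsilon^2$ (minibatch EM) | $\sqrt{q/\alpha}\,/\epsilon^{3/2}$ (SPIDER) |

In the left column, neither control variates, extrapolation nor Newton-type steps improve the worst-case rate. In the lower left cell, one Monte Carlo draw per visited example already attains the optimal rate for exact E-steps. The factor $\sqrt n$ of [6, 9] appears in the upper right cell, together with an unavoidable factor $\alpha^{-1/2}$. This does not contradict those papers, whose criterion is Euclidean and whose constants depend on the model.

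The two bounds match up to logarithms when $D$ is polylogarithmic. We have not optimized the powers of $\lambda$. The sharp dependence on $D$ and the range $\epsilon<1/n$ remain open.

## 4. Application: the effect of smoothing

Suppose that $a\le n/q$ pseudo-observations are added to each symbol, so that $\alpha=a/n$, and take $\epsilon=1/n$. Then $N=n$. Under A2, and up to the factors in Corollary 3, the complexity is
$$n^2/\sqrt{1+a}.$$
Maximum likelihood ($a=0$) and add-one smoothing ($a=1$) thus cost $n^2$, whereas the rate $\sqrt n/\epsilon$ would suggest $n^{3/2}$. To obtain $n^{3/2}$ uniformly over the class, the pseudo-count must grow essentially linearly with $n$.

The upper bounds apply to every individual model. Consider a hidden Markov model observed through $n$ sequences of length at most $\ell$, so that $D=2\ell$, and let $a\ge D^2$. In Theorem 1(i), take $k_{\rm in}=\lceil\sqrt a/D\rceil$ and the smallest admissible $\mathsf b$. After one initial pass, the algorithm uses on average at most $3Dn/\sqrt a+2$ forward–backward computations per iteration. It has the same guarantee $\Delta/t_{\max}$ as Baum–Welch, which uses $n$. No assumption on the sequences or on mixing is needed.

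The lower bound is a worst case over A1 in the oracle model. It does not exclude faster methods for a particular family.

## 5. Proofs of the upper bounds

Set $\mathsf K(\theta,\theta')=n^{-1}\sum_i\mathrm{KL}(\pi_{i,\theta}\|\pi_{i,\theta'})$. Expanding the divergences gives the classical identity [2]
$$F(\theta)-F(\theta')=\sum_j(\bar s_j(\theta)+\alpha)\log\frac{\theta_j'}{\theta_j}+\mathsf K(\theta,\theta'). \tag{3}$$

**Lemma 4.** *For $\theta,\theta'\in\Theta$ and any positive vector $s'$,*
$$F(\theta)-F(\mathsf T(s'))\ge G(\theta)+\mathsf K(\theta,\mathsf T(s'))-\sum_j\mathrm{kl}(\bar s_j(\theta)+\alpha,s'_j), \tag{4}$$
$$\frac1n\sum_i\|\bar s_i(\theta)-\bar s_i(\theta')\|^2\le D^2\,\mathsf K(\theta,\theta'), \tag{5}$$
$$\sum_j\Big(\sqrt{\bar s_j(\theta)+\alpha}-\sqrt{\bar s_j(\theta')+\alpha}\Big)^2\le D\,\mathsf K(\theta,\theta'). \tag{6}$$

*Proof.* Put $s=\bar s(\theta)+\alpha$, and write $s_\rho,s'_\rho$ for the sums over a row $\rho$. At $\theta'=\mathsf T(s')$, the sum in (2) falls short of its supremum by
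$$\sum_j\mathrm{kl}(s_j,s'_j)-\sum_\rho\mathrm{kl}(s_\rho,s'_\rho).$$
Since $\mathrm{kl}\ge0$, (3) gives (4).

The count vectors lie in a set of diameter at most $\sqrt2D$. Pinsker's inequality then gives (5).

By the reverse triangle inequality, term $j$ in (6) is at most
$$\frac1n\sum_{i,z}z_j\Big(\sqrt{\pi_{i,\theta}(z)}-\sqrt{\pi_{i,\theta'}(z)}\Big)^2.$$
Sum over $j$ and use $\sum_z(\sqrt\pi-\sqrt{\pi'})^2\le\mathrm{KL}(\pi\|\pi')$. ∎

**Proof of Theorem 1.** We have $P_i(\theta)\le q^DP_i(\theta_0)$ on $\Theta$, and $\theta_0$ minimizes the penalty. Hence $F(\theta_0)-\inf F\le\Delta$. Write
$$\sigma_t=\bar s(\theta_t)+\alpha,\qquad \mathsf K_t=\mathsf K(\theta_t,\theta_{t+1}),\qquad \mathcal E_t=\sum_j\mathrm{kl}\big(\sigma_{t,j},[S_{t,j}]_++\alpha+\varrho\big).$$
Summing (4) gives
$$t_{\max}\,\mathbb E[G(\theta_\tau)]\le\Delta+\sum_{t<t_{\max}}\mathbb E[\mathcal E_t-\mathsf K_t]. \tag{7}$$

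Fix an epoch, that is, the iterations from a refresh time $t_0$ until just before the next refresh. Let $\kappa$ be the sum of $\mathbb E\mathsf K_t$ over the epoch. Write $S_t-\bar s(\theta_t)=e'+e''_t$, where $e'=S_{t_0}-\bar s(\theta_{t_0})$. Then $e''_t$ is a martingale started at zero, and (5) gives
$$\mathbb E\|e''_t\|^2\le D^2\kappa/\mathsf b. \tag{8}$$
Taking positive parts does not increase the error in any coordinate.

(i) Here $e'=0$, and $\mathrm{kl}(a,b)\le(a-b)^2/(2\alpha)$ for $a,b\ge\alpha$. The sum of $\mathbb E\mathcal E_t$ over the epoch is thus at most $k_{\rm in}D^2\kappa/(2\alpha\mathsf b)\le\kappa$. Apply (7).

(ii) We have $u-1-\log u\le(u-1)^2$ for $u\ge1/2$. For $e^{-\mu}\le u<1/2$, the left side is at most $\mu\le4\mu(u-1)^2$. Since $\alpha\le\sigma_{t,j}\le D+\alpha$, it follows that
$$\mathcal E_t\le8\mu\Big(\sum_j\frac{(e'_j)^2}{\sigma_{t,j}}+\frac{\|e''_t\|^2}{\alpha}\Big).$$
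Given $\theta_{t_0}$, the variable $e'_j$ is an average of $\mathsf b'$ independent centered variables, each bounded by $D$ and of variance at most $D\bar s_j(\theta_{t_0})$. As $D\mu/\mathsf b'\le\alpha$, Bernstein's inequality gives
$$(e'_j)^2\le4D\mu\,\sigma_{t_0,j}/\mathsf b'$$
outside an event of probability at most $2e^{-\mu}$. On that event we use $(e'_j)^2/\sigma_{t,j}\le D^2/\alpha$.

By (6) and Cauchy–Schwarz,
$$\mathbb E\sum_j\frac{\sigma_{t_0,j}}{\sigma_{t,j}}\le2q+\frac2\alpha\,\mathbb E\sum_j\big(\sqrt{\sigma_{t_0,j}}-\sqrt{\sigma_{t,j}}\big)^2\le2q+\frac{2k_{\rm in}D\kappa}{\alpha}.$$
Together with (8), this yields
$$\mathbb E\mathcal E_t\le\frac{64\mu^2Dq}{\mathsf b'}+\frac{16\mu e^{-\mu}qD^2}{\alpha}+\Big(\frac{64\mu^2D^2k_{\rm in}}{\alpha\mathsf b'}+\frac{8\mu D^2}{\alpha\mathsf b}\Big)\kappa.$$
The last term is at most $\kappa/k_{\rm in}$, so (7) gives the claim.

(iii) We use the classical argument for Laplace's estimator. Condition on $\theta_t$, fix $j$, and put $a=\bar s_j(\theta_t)$. With exact E-steps or with single draws,
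$$Y:=S_{t,j}+\varrho=\varrho\Big(1+\sum_lX_l\Big),$$
where the $X_l\in[0,1]$ are independent and $\sum_l\mathbb EX_l=a/\varrho$. If $a>0$, then
$$\mathbb E[\varrho/Y]=\int_0^1\prod_l\mathbb E[u^{X_l}]\,du\le\int_0^1e^{-(1-u)a/\varrho}\,du\le\varrho/a.$$
Jensen's inequality gives $\mathbb E\,\mathrm{kl}(a,Y)\le a\log\mathbb E[a/Y]+\varrho\le\varrho$. If $a=0$, then $\mathrm{kl}(a,Y)=\varrho$. Adding $\alpha$ to both arguments does not increase $\mathrm{kl}$. So $\mathbb E\mathcal E_t\le q\varrho$, and (7) concludes. ∎

**Proof of Corollary 3.** The lower bound follows from Theorem 2. For the upper bound, take $t_{\max}=\lceil4\Delta/\epsilon\rceil$ and $\mu=4\log(8qD/\epsilon)$. Batch sizes not specified below are the smallest ones allowed by Theorem 1. Each of the following choices gives $\mathbb E[G(\theta_\tau)]\le\epsilon$.

- If $N=n$ and $\alpha n\le D^2$, use full refreshes, $k_{\rm in}=1$ and $\varrho=\epsilon/(2q)$. Apply (7) with $\mathrm{kl}(a,a+\varrho)\le\varrho$. An iteration costs $n$.
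- If $N=n$ and $\alpha n>D^2$, use (i) with $k_{\rm in}=\lceil\sqrt{\alpha n}/D\rceil$. The average cost of an iteration is $O(D\sqrt{n/\alpha})$.
- If $N<n$ and $\alpha N\le1$, use (iii) with $\mathsf b'=\lceil2DN\rceil$.
- If $N<n$ and $\alpha N>1$, use (ii) with $k_{\rm in}=\lceil\sqrt{\alpha N}\rceil$. Since $\alpha>\epsilon/q$, the two remainder terms are at most $\epsilon/2$ and $\epsilon/4$. The average cost is $O(\mu^2D^2\sqrt{N/\alpha})$.

These averages include the first refresh, because $\alpha N\le1/\epsilon$ implies $k_{\rm in}\le t_{\max}$. In every case an iteration costs $O(\mu^2D^2N/\sqrt{1+\alpha N})$ on average. ∎

## 6. Proof of the lower bound

The hard model is a counter on a binary tree. Each node has a secret key, and loading that key into a group of parameters earns a reward. The key of an internal node is indicated only when the keys of its children are loaded. The key of a leaf is indicated by weak hints spread over the examples.

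Rewards halve at each level down the tree. Parameters near the leaves therefore have small gradients. They also have small expected counts, which keeps $G$ large. The same few parameters are reused across the whole tree. Finally, a tiny random polynomial prevents exact answers from revealing later keys.

Several ingredients have precedents. Geometrically weighted gadgets slow down $k$-means in [16]. Revealing hidden directions one at a time is standard in nonconvex lower bounds [17, 18]. Our treatment of adaptive linear measurements of a Gaussian vector borrows from [19, 20].

### 6.1. The model

Throughout, $\epsilon_0$ is taken small enough. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $e^{-c\lambda^2}$. Such a quantity is smaller than any fixed power of $\epsilon$. Set
$$B=\lambda^2,\quad k=\lambda^4,\quad n_0=\lfloor1/\epsilon\rfloor,\quad r=\lfloor\min(n\epsilon,q/k^3)\rfloor,\quad \nu=\lfloor n/(rn_0)\rfloor,$$
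$$\omega=\nu n_0/n,\qquad A=\alpha/\omega+k^8/n_0,\qquad \phi=k^4\sqrt{A\epsilon}.$$
By A2, we have $r,\nu\ge1$ and
$$\tfrac12\le r\omega\le1,\qquad k^8\epsilon\le\phi\le A\le k^{-2},\qquad A\le2k^8\epsilon(1+\alpha N). \tag{9}$$
Let $L$ be the largest integer such that $H:=3(L+1)2^L\phi\le1/2$. Then $H\ge1/6$, $2L+1\le3\lambda$, and $L\to\infty$ as $\epsilon\to0$.

The model consists of $r$ independently generated *blocks* on disjoint parameters. A block has $n_0$ polynomials, and each of them is used for $\nu$ examples. The remaining examples have $P_i=1$. This layout is known to the algorithm. We now describe one block.

**Registers and keys.** Take the complete binary tree of height $L$. A node $v$ has height $h_v$, which is zero for leaves, and weight $\phi_v=2^{h_v}\phi$. Its left and right children are $v0$ and $v1$.

A *coin* is a row with two entries, and a *register* is a set of $k$ coins. The root has its own register. At each lower height, all left children share one register and all right children share another. A block thus has $2L+1$ registers and at most $6\lambda^5$ parameters, so the model has at most $q$ parameters. Write $\theta_{v,j,b}$, $b\in\{0,1\}$, for the entries of coin $j$ in the register of $v$.

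Draw independent uniform keys $u_v\in\{0,1\}^k$. Given the keys, draw independent *hints*
$$\xi_{i,v,j,b}\sim\mathrm{Bernoulli}\big(A+\phi_v\mathbf 1\{b=u_{v,j}\}\big),\qquad i\le n_0.$$

**The counter.** For a function $g$ on $\{0,1\}^k$, define the polynomial
$$\langle g\rangle_v=\sum_xg(x)\prod_{j}\theta_{v,j,x_j}.$$
Let $d_v(x)$ be the Hamming distance from $x$ to $u_v$, and set
$$p_v=\langle\mathbf 1\{d_v\le2B\}\rangle_v,\qquad \bar p_v=\langle1\rangle_v-p_v,\qquad g_v=\big\langle[1-d_v/(8B)]_+\big\rangle_v.$$
Define recursively
$$a_{\rm root}=1,\qquad a_{v0}=a_v\bar p_v,\qquad a_{v1}=a_v\bar p_vp_{v0}.$$
Put $c_v=a_v\bar p_v$ for a leaf, and $c_v=a_v\bar p_vp_{v0}p_{v1}$ otherwise. Then set
$$R_i=\sum_v\Big\{\phi_va_v\big(g_v+(3h_v+2)p_v\big)+c_v\,m_{i,v}\Big\},\qquad m_{i,v}=\frac1k\sum_{j,b}\xi_{i,v,j,b}\,\theta_{v,j,b}. \tag{10}$$
All these polynomials have nonnegative coefficients. Let $R$ and $m_v$ be the averages of $R_i$ and $m_{i,v}$ over $i\le n_0$.

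**The mask.** Let $\mathcal D$ be the family of products formed by choosing:

- for each register, one factor among $1$, $\langle1\rangle$ and the $2^k$ monomials $\langle\mathbf 1_{\{x\}}\rangle$;
- one more factor, which is either $1$ or a single parameter of the block.

The family is indexed by these choices and need not be linearly independent. We have $\log|\mathcal D|\le C\lambda^5$, and $\sum_{f\in\mathcal D}f\le(1+3\lambda^5)3^{3\lambda}$ on $\Theta$.

Take independent standard Gaussians $\zeta_{i,f}$ and set $\eta=e^{-B}$. With $\vartheta$ ranging over the parameters of the block, define
$$U_i=R_i+\eta\sum_{f\in\mathcal D}(k+\zeta_{i,f})f+A\sum_\vartheta\sum_{l=1}^k\frac{\vartheta^l}{l},\qquad P_i=\Big(\prod_\vartheta\vartheta\Big)^{\mathbf 1\{i\le k^8\}}\sum_{l=0}^B\frac{U_i^l}{l!}. \tag{11}$$
The monomial factor acts as an additional penalty. The last sum in $U_i$ cancels the total penalty away from the boundary.

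Call the block *good* if all $|\zeta_{i,f}|\le k$, and if every average $n_0^{-1}\sum_i\xi_{i,v,j,b}$ is within $\phi_v/8$ of its mean given the keys. We have $n_0\phi_v^2/(A+\phi_v)\ge ck^8$. By Bernstein's inequality, the Gaussian tail bound and a union bound, the block is good except with negligible probability.

If the block is not good, we delete $R_i$ and the mask from (11), and put $R=0$. In either case, $P_i$ has nonnegative coefficients and degree at most $\lambda^8$. So A1 holds.

### 6.2. The landscape

Fix a good block and $\theta\in\Theta$. Toss each coin once, independently, and call the outcome $X$. The distance $d_v$ is evaluated on the tosses of the register of $v$. We use the following terms.

- A node $v$ is *passed* if $d_v\le2B$.
- A node is *open* if it is reached and not passed.
- The root is *reached*. The node $v0$ is reached if $v$ is open. The node $v1$ is reached if $v$ is open and $v0$ is passed.

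The open nodes form a path from the root, which is empty if the root is passed. Let $V$ be the last node of this path, and put $m_V=0$ if there is none.

Each of the products $a_vg_v$, $a_vp_v$ and $c_v$ uses any register at most once. Hence
$$R(\theta)=\mathbb E_\theta[M(X)+m_V(\theta)], \tag{12}$$
where
$$M=\sum_{v\text{ reached}}\phi_v\Big(\Big[1-\frac{d_v}{8B}\Big]_++(3h_v+2)\mathbf 1\{v\text{ passed}\}\Big).$$
No descendant of a passed node is reached. By induction on the height, the subtree of $v$ contributes at most $3(h_v+1)\phi_v$ to $M$, and the strict descendants of $v$ contribute at most $3h_v\phi_v$. In particular $M\le H$. Goodness also gives
$$A-\phi_v/8\le m_v(\theta)\le A+9\phi_v/8. \tag{13}$$

The same representation shows that $R_i\le3/2$. The mask is negligible and the last sum in $U_i$ is $o(1)$, so $0\le U_i\le2$ on $\Theta$. On $[0,2]$, the function $u\mapsto\log\sum_{l\le B}u^l/l!$ differs negligibly from $u$, and its derivative differs negligibly from $1$.

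Define $\beta(y)=\log y+\sum_{l=1}^k(1-y)^l/l$. It satisfies
$$\log y\le\beta(y)\le0,\qquad \beta'(y)=(1-y)^k/y.$$
The two entries of a coin sum to one, so
$$-F(\theta)=\omega\sum_{\rm blocks}\Big\{R(\theta)+A\sum_\vartheta\beta(\vartheta)+\mathrm{negl}\Big\}. \tag{14}$$
For a polynomial $f$ with nonnegative coefficients, $0\le\vartheta\,\partial_\vartheta f\le(\deg f)f$ on $\Theta$. The expected count of a parameter $\vartheta$ therefore satisfies
$$\frac{\bar s_\vartheta(\theta)+\alpha}{\omega}=\vartheta\,\partial_\vartheta R+A\sum_{l=0}^k\vartheta^l+\mathrm{negl}. \tag{15}$$

Let $\delta_v(\theta)=\mathbb E_\theta[d_v]$.

**Lemma 5.** *In a good block with $\delta_{\rm root}>B$, there is a node $v$ with $\delta_v>B$ such that, for every coin $j$ of its register,*
$$\partial_yR\ge\phi_v/(2k),\qquad y=\theta_{v,j,u_{v,j}}.$$
*The derivative is taken along $\Theta$, the other entry of the coin being $1-y$.*

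*Proof.* First fix any $v$ and $j$. The event that $v$ is reached does not depend on the register of $v$. On this event no other node using that register is reached, since at most one node of each height is open.

On this event, change toss $j$ from disagreement to agreement with $u_v$, keeping $\theta$ fixed. The term $\phi_v[1-d_v/(8B)]_+$ does not decrease. It increases by $\phi_v/(8B)$ if the new distance is less than $8B$. Nothing else in $M+m_V$ changes unless $v$ becomes passed.

If $v$ becomes passed, then $M$ gains $(3h_v+2)\phi_v$ and loses at most $3h_v\phi_v$ from the descendants of $v$. Newly reached nodes contribute nonnegative terms. Moreover, $m_V$ decreases by at most $2\phi_v$:

- Before the change, $V$ lies in the subtree of $v$, so $m_V\le A+9\phi_v/8$ by (13).
- If $v$ is not the root, then afterwards $V$ lies in the subtree of the parent of $v$, so $m_V\ge A-\phi_v/4$.
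- If $v$ is the root, then afterwards $m_V=0$, and $A\le k^{-2}\le\phi_v/2$.

The net effect of passing $v$ is thus nonnegative.

Now differentiate (12). Differentiating the law of $X$ gives the expected change just considered. Differentiating $m_V$ gives at least $3\phi_v/(4k)$ on $\{V=v\}$, by goodness. It gives zero on the rest of the event that $v$ is reached. Since $0\le M+m_V\le2$ and $|\partial_ym_V|\le1$,
$$\partial_yR\ge\frac{\phi_v}{8B}\,\mathbb P(v\text{ reached},\,d_v<8B)+\frac{3\phi_v}{4k}\,\mathbb P(V=v)-3\,\mathbb P(v\text{ not reached}). \tag{16}$$

It remains to choose $v$. By Chernoff's bounds, each of the following holds except with negligible probability: a node with $\delta_v\le B$ is passed; a node with $\delta_v\ge4B$ is not passed; a node with $\delta_v\le4B$ has $d_v<8B$.

Start at the root. Stop at $v$ if $\delta_v<4B$. Also stop if $v$ is a leaf or if both its children have $\delta\le B$. Otherwise, move to the leftmost child with $\delta>B$.

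The final node has $\delta_v>B$ and is reached except with negligible probability. If $\delta_v<4B$, the first probability in (16) is $1-\mathrm{negl}$. If not, the second one is. Since $8B\le k$ and $\phi_v\ge\epsilon$, the lemma follows. ∎

**Lemma 6.** *A good block with $\delta_{\rm root}>B$ contributes at least $\omega k\epsilon$ to $G(\theta)$.*

*Proof.* Take $v$ from Lemma 5. Since $\delta_v>B$, some coin of its register has $1-y\ge B/k$. Let $\sigma^+$ and $\sigma^-$ be the quantities (15) for its entries $y$ and $1-y$. Put $\sigma=\sigma^++\sigma^-$ and $x=\sigma^+-\sigma y$. By (15),
$$x=y(1-y)\,\partial_yR+A\big((1-y)^{k+1}-y^{k+1}\big)+\mathrm{negl}.$$
Here $y^{k+1}\le e^{-B}$ is negligible. Considering separately $y\ge1/(2k)$ and $y<1/(2k)$, we find
$$\frac{y\phi_v}{2k}+A(1-y)^k\ge\frac{\phi}{4k^2}.$$
As $1-y\ge2/k$, the negligible terms can be absorbed, and
$$x\ge\frac1k\Big(\frac{y\phi_v}{2k}+A(1-y)^k\Big)\ge\max\Big\{\frac{y\phi_v}{2k^2},\frac{\phi}{4k^3}\Big\}. \tag{17}$$

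Next we bound the total count $\sigma$. In (10), the coin appears only in summands of height at most $h_v+1$, and with degree at most two. At most two nodes of any height are reached. By the subtree bound and (13), these summands of $R$ have total value at most $C\lambda\phi_v+A$. So (15) and (9) give
$$\sigma\le3k(\phi_v+A)\le6kA\phi_v/\phi.$$
With (17), this yields $\sigma y/x\le12k^3A/\phi$.

The EM update of the coin is $y'=y+x/\sigma$. Its contribution to $G$, divided by $\omega$, is
$$\sigma\int_y^{y'}\frac{y'-t}{t(1-t)}\,dt\ \ge\ \frac{\sigma(y'-y)^2}{2y'}=\frac{x}{2(1+\sigma y/x)}\ \ge\ \frac{\phi^2}{104\,k^6A}=\frac{k^2\epsilon}{104}\ \ge\ k\epsilon.$$
All other rows contribute nonnegative amounts. ∎

### 6.3. The cost of finding the keys

Let $o$ be the left child of the root, and set
$$Q_1=\lfloor1/(2k^9\epsilon)\rfloor,\qquad Q_0=2^{L-1}Q_1.$$

**Lemma 7.** *Fix an algorithm and a block. The following event has negligible probability: the block is good, it receives at most $Q_0$ calls, and $\min\{\delta_{\rm root}(\hat\theta),\delta_o(\hat\theta)\}<4B$.*

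*Proof.* Regard the other blocks as part of the random seed of the algorithm. Stop the algorithm, with an arbitrary output, before call $Q_0+1$ to this block. Use (11) whether or not the block is good, and let the algorithm behave arbitrarily on impossible answers. None of this affects the event in question.

*Step 1: exact answers are noisy linear measurements.* Expand (10) using $\bar p_v=\langle1\rangle_v-p_v$, and write $p_v$ and $g_v$ as sums of monomials. This gives a vector $\gamma_i\in\mathbb R^{\mathcal D}$ with $R_i=\sum_f\gamma_{i,f}f$.

The answer to a call is determined by the partial derivatives of $U_i$ of order at most $\lambda$. There are at most $(6\lambda^5+1)^\lambda\le e^B$ of them. Each is a known number plus $\psi\cdot(\gamma_i+\eta\zeta_i)$, where the vector $\psi$ is determined by the query.

For each $i$, orthonormalize the vectors $\psi$ in order of appearance. Discard those in the span of earlier ones, since their answers are already determined. Given the keys, the hints, the seed and the past answers, the components of $\zeta_i$ along the new directions are independent standard Gaussians.

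We may therefore use the following *real experiment*. At each call, the algorithm chooses $i$ and at most $e^B$ unit vectors $\psi$. For each of them it receives $\psi\cdot\gamma_i$ plus fresh $\mathcal N(0,\eta^2)$ noise.

*Step 2: an ideal experiment.* List the leaves from left to right as $\ell_1,\ell_2,\dots$. Divide the calls into stages $s=1,\dots,2^{L-1}$ of $Q_1$ calls each. A node is *known* at stage $s$ if all the leaves of its subtree precede $\ell_s$.

Obtain $\gamma_i^{(s)}$ by setting $p_v=g_v=0$ in the expansion for every unknown $v$. The *ideal experiment* uses $\gamma_i^{(s)}$ in place of $\gamma_i$ during stage $s$.

This substitution makes $c_v$ vanish for every unknown $v\ne\ell_s$. Indeed, if $v$ is internal, then $v1$ is unknown. If $v$ is a later leaf, then $a_v$ contains the factor $p_{w0}$, where $w$ is the lowest common ancestor of $v$ and $\ell_s$, and $w0$ is unknown.

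Thus $\gamma_i^{(s)}$ depends only on the keys and hints of known nodes, and on the hints of example $i$ for $\ell_s$. In particular, the ideal output is independent of $u_{\rm root}$ and $u_o$.

Let $W\le(k+1)^{8B}$ be the size of a Hamming ball of radius $8B$. If $\delta_v(\hat\theta)<4B$, then rounding the register of $v$ gives a string within distance $8B$ of $u_v$. In the ideal experiment, this happens for the root or for $o$ with probability at most $2W2^{-k}$, which is negligible.

*Step 3: the two experiments are close.* Couple them maximally, call by call, with the same keys, hints and seed. Two Gaussians of variance $\eta^2$ whose means differ by $t$ are at total variation distance at most $|t|/\eta$. So the experiments differ with probability at most
$$\frac1\eta\,\mathbb E_{\rm ideal}\sum_{\text{calls}}\sum_\psi\big|\psi\cdot(\gamma_i-\gamma_i^{(s)})\big|. \tag{18}$$
Each register factor in the expansion has coefficient $\ell^1$-norm at most $1+W$. Hence
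$$\|\gamma_i-\gamma_i^{(s)}\|\le\Gamma:=3\cdot2^{L+1}(1+W)^{2L+1}=e^{O(\lambda^3\log\lambda)}.$$
Let $\mathcal D_s$ be the set of $f\in\mathcal D$ such that, for some unknown $v$, the factor of $f$ in the register of $v$ is a monomial $\langle\mathbf 1_{\{x\}}\rangle$ with $d_v(x)\le8B$. The difference $\gamma_i-\gamma_i^{(s)}$ is supported on $\mathcal D_s$. Each term of (18) is therefore at most $\Gamma\sqrt Y$, where $Y=\sum_{f\in\mathcal D_s}\psi_f^2$.

Fix one such term, in stage $s$. The hints for $\ell_s$ are not used before this stage. During the stage, they are used for at most $Q_1$ examples. Given the keys, we may thus draw $Q_1$ independent hint arrays in advance, and assign them to examples in order of first use.

Define a *null experiment* by replacing the entries of these arrays with independent $\mathrm{Bernoulli}(A)$ variables. In it, $\psi$ is independent of all unknown keys, so
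$$\mathbb E_{\rm null}Y\le2^{L+1}W2^{-k}.$$
Given the keys, exactly $kQ_1$ entries have a different law in the ideal and null experiments. Their likelihood ratio $Z$ therefore satisfies
$$\mathbb E_{\rm null}Z^2=\Big(1+\frac{\phi^2}{A(1-A)}\Big)^{kQ_1}\le\exp(2k^9\epsilon Q_1)\le e.$$
By Cauchy–Schwarz, $\mathbb E_{\rm ideal}\sqrt Y\le(e\,2^{L+1}W2^{-k})^{1/2}$.

The sum (18) has at most $Q_0e^B=e^{O(\lambda^2)}$ terms. It is thus at most $e^{O(\lambda^3\log\lambda)}2^{-\lambda^4/2}$, which is negligible. ∎

### 6.4. Proof of Theorem 2

We have $r\ge N\epsilon/(2k^3)$, $Q_1\ge1/(4k^9\epsilon)$ and $2^L\ge c/(\lambda\phi)$. By (9), $\phi\le\sqrt2\,k^8\epsilon\sqrt{1+\alpha N}$. Hence
$$\frac{rQ_0}{20}\ge\frac{c}{\lambda k^{20}}\cdot\frac{N}{\epsilon\sqrt{1+\alpha N}}\ge\lambda^{-82}\frac{N}{\epsilon\sqrt{1+\alpha N}}.$$
So at most $r/20$ blocks receive more than $Q_0$ calls.

Call a block *unsolved* if it is good and both $\delta_{\rm root}(\hat\theta)$ and $\delta_o(\hat\theta)$ are at least $4B$. Blocks fail to be good with negligible probability. By Lemma 7 and Markov's inequality, at least $0.9r$ blocks are unsolved with probability at least $3/4$.

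By averaging, we can fix a realization of the model for which this holds with probability at least $3/4$ over the algorithm alone. This model has at least $0.9r$ good blocks. We work on the event that at least $0.9r$ blocks are unsolved.

Lemma 6 gives the first claim:
$$G(\hat\theta)\ge0.9\,r\omega k\epsilon\ge2\epsilon.$$

For the second claim, note that $A=o(H)$ and $\phi_{\rm root}=H/(3L+3)=o(H)$. From (12), (13) and the subtree bound:

- every block has $0\le R\le1.01H$;
- an unsolved block has $R(\hat\theta)\le0.51H$, because except with negligible probability the root is not passed and its right child is not reached;
- a good block with $\delta_{\rm root}\le B$ has $R\ge0.99H$.

Since $\beta\le0$, (14) gives $-F(\hat\theta)\le r\omega(0.56H+o(1))$.

Now run batch EM from the uniform point. Each normalized count (15) lies between $A$ and $A+\lambda^8$. By (9), every coordinate of every iterate is therefore at least $\epsilon$. At these iterates, in each block,
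$$A\sum_\vartheta|\beta(\vartheta)|\le6\lambda^6A=o(1).$$
By (14), the initial excess $F-\inf F$ is at most $1$. By (3), one of the first $\lceil1/\epsilon\rceil$ iterates has $G\le\epsilon$.

At that iterate, Lemma 6 shows that at most $2r/k$ good blocks have $\delta_{\rm root}>B$. At least $0.89r$ blocks thus have $R\ge0.99H$. As EM never increases $F$,
$$-F(\theta^{\rm EM})\ge r\omega(0.88H-o(1)).$$
It follows that $F(\hat\theta)-F(\theta^{\rm EM})\ge0.3\,r\omega H\ge1/40$. ∎
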